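# On Optimal Indefinite Polynomial Preconditioners of Large Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the spectrum of a Hermitian matrix lie in a fixed union $S$ of a negative and a positive interval. Freund showed that the best polynomial preconditioner which keeps the matrix indefinite belongs to a two-parameter family of Chebyshev approximations, and he located it by numerical search. We solve this optimization problem asymptotically as the degree $l-1$ tends to infinity. The optimal convergence factor satisfies $\kappa_l\sim Cl^{-\theta}e^{-\rho l}$, where $\rho$, $\theta$, and $C$ are expressed through elliptic integrals. For all sufficiently large $l$, depending on $S$, the two-parameter family can be replaced by at most $l$ polynomials or by fewer than $l$ one-parameter families. We also describe the limiting behavior of the optimal parameters and construct, by interpolation, preconditioners with convergence factor $(1+o(1))\kappa_l$.

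*Subject Classification:* AMS(MOS): 65F10, 41A10, 30C85.

*Key words:* Indefinite Hermitian matrices, minimal residual method, polynomial preconditioning, asymptotic convergence factor, harmonic measure.

## 1. Introduction

Polynomial preconditioning replaces the coefficient matrix $A$ of a linear system by $As(A)$, where $s$ is a polynomial. Suppose that $A$ is Hermitian, with spectrum in

$$S=S_+\cup S_-,\qquad S_+=[a,b],\quad S_-=[c,d],\quad c<d<0<a<b.$$

One possibility, studied by Ashby, Manteuffel, and Saylor [1, 2], is to make $As(A)$ positive definite. Henson and Morgan [7] have recently pursued the same aim with GMRES polynomials.

Freund [5] investigated the other possibility. A real polynomial $s$ is an *indefinite polynomial preconditioner* if $p(\lambda)=\lambda s(\lambda)$ is positive on $S_+$ and negative on $S_-$. The minimal residual method then has the asymptotic convergence factor $\kappa(s)=e^{-g(s)}$. Here $g(s)$ is the value at $0$ of the Green's function for the complement of $p(S)$ with pole at infinity. Let $\kappa_l$ be the least value of $\kappa(s)$ for degree at most $l-1$, and call the minimizers *optimal*. The main result of [5], Theorem 4, states that optimal preconditioners exist and that, after scaling, they solve

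$$\min_s\ \max\Bigl\{\max_{S_+}|1-\lambda s(\lambda)|,\ w\max_{S_-}|\mu-\lambda s(\lambda)|\Bigr\}\tag{1}$$

for some $\mu<0<w$. Such solutions have between $l+1$ and $l+3$ extremal points [5, Corollary 2]. The theorem determines neither $\mu$, $w$, nor $\kappa_l$.

Much is known about neighboring problems. Schiefermayr [10] estimated the convergence factor of two intervals. Building on Widom [11], Christiansen, Simon, and Zinchenko [3] obtained asymptotics of residual polynomials, which govern the definite case. Closest to our subject is the best approximation of $\operatorname{sgn}\lambda$ on $S$. Fuchs [6] found the order of its error, and Eremenko and Yuditskii [4] found the exact asymptotics. These results do not give $\kappa_l$, because the optimal weight $w$, and sometimes also $\mu$, can vary exponentially with $l$. We know of no earlier determination even of $\lim\kappa_l^{1/l}$.

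Our purpose is to sharpen Freund's theorem for every fixed $S$ and large $l$. We prove that

$$\kappa_l\sim Cl^{-\theta}e^{-\rho l}\qquad(l\to\infty).$$

If $e^{-G_0}$ is the convergence factor without preconditioning, then $G_0/2\le\rho<G_0$, with equality on the left exactly when $S=-S$. An inequality between elliptic integrals separates two cases. In the first, $\rho$, $C$, and the limit of $\mu$ have closed forms, and for large $l$ the optimal polynomial is determined by $\mu$ and one integer. In the second, for large $l$ it is determined by one integer alone.

Section 2 provides the facts about Green's functions that we need. Section 3 bounds arbitrary preconditioners, and Section 4 constructs good ones. Section 5 solves the optimization problem that arises in the limit. The main theorem is proved in Section 6. Examples and conclusions follow in Sections 7 and 8.

Throughout, $S$ is fixed, and $\Pi_l$ denotes the real polynomials of degree at most $l$. Asymptotic symbols refer to $l\to\infty$. The letters $K$ and $\varepsilon$ denote positive constants, independent of $l$, which may change from line to line.

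## 2. Green's functions. The convergence factor for short intervals

We begin with classical formulas (cf. [4, 11]). Let $\Omega=\hat{\mathbb C}\setminus S$, and let $G(z)$ and $G(z,\xi)$ be its Green's functions with poles at $\infty$ and $\xi$. Let $\omega(z,\cdot)$ be harmonic measure, and put

$$\omega(z)=\omega(z,S_+),\quad G_0=G(0),\quad \omega_0=\omega(0),\quad v_+=\sqrt{\omega_0},\quad v_-=\sqrt{1-\omega_0}.$$

Let $R(z)=(z-a)(z-b)(z-c)(z-d)$ and $r=|R|^{1/2}$. We use the branch $\sqrt R\sim z^2$, which equals $-r$ on the gap $(d,a)$. For $t\in[d,a]$ and $\xi\in\mathbb R$, set

$$\alpha(t,\xi)=\int_t^a\frac{\lambda-\xi}{r(\lambda)}\,d\lambda,\qquad \beta(t,\xi)=\int_d^t\frac{\xi-\lambda}{r(\lambda)}\,d\lambda,\qquad \Delta(\xi)=\alpha-\beta=T(\xi^*-\xi),$$

where $T=\int_d^a d\lambda/r$ and $\xi^*=T^{-1}\int_d^a\lambda\,d\lambda/r$. On the gap, $\omega(t)=T^{-1}\int_d^t d\lambda/r$.

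The function

$$u_\xi(z)=\operatorname{Re}\int_b^z\frac{\lambda-\xi}{\sqrt{R(\lambda)}}\,d\lambda=G(z)+\Delta(\xi)\bigl(1-\omega(z)\bigr)$$

equals $0$ on $S_+$, $\Delta(\xi)$ on $S_-$, and $\alpha(\cdot,\xi)$ on the gap. In particular,

$$\alpha(0,\xi)=G_0+(1-\omega_0)\Delta(\xi),\qquad \beta(0,\xi)=G_0-\omega_0\Delta(\xi).\tag{2}$$

Now let $d<\xi<a$. Then $u_\xi(z)=\int\log|z-t|\,d\sigma_\xi(t)+\text{const}$, where $d\sigma_\xi=|t-\xi|\,dt/(\pi r(t))$ is a probability measure on $S$. Hence $u_\xi$ increases strictly with $|\operatorname{Im}z|$. Every point of

$$H_\pm(\xi)=\{z:\ \pm(\operatorname{Re}z-\xi)>0\}$$

can therefore be reached from $S_\pm$ by a horizontal and a vertical segment along which $u_\xi$ increases strictly. We denote by $\Gamma_\pm$ positively oriented ellipses in $H_\pm(\xi)$ which surround $S_\pm$ and leave $0$ outside.

Put $\Lambda(z,\xi)=|z-\xi|e^{G(z,\xi)}$. Its logarithm is harmonic in $\mathbb C\setminus S$. Moreover,

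$$\eta_\xi(z):=2\partial_zG(z,\xi)=-\frac1{z-\xi}+\int\frac{\omega(\xi,dt)}{z-t}=\frac{\ell_\xi(z)}{(z-\xi)\sqrt{R(z)}},\tag{3}$$

where $\ell_\xi\in\Pi_1$ and $\ell_\xi(\xi)=r(\xi)$. By Rolle's theorem, $G(\cdot,\xi)$ has a critical point in $\hat{\mathbb R}\setminus[c,b]$. Either this point is the zero of $\ell_\xi$, or it is $\infty$ and $\ell_\xi$ is constant. Thus $\ell_\xi>0$ on $[c,b]$.

**Definition 1.** A polynomial $p\in\Pi_l$ has the *data* $(f_\pm,\delta_\pm)$, where $\delta_\pm>0$, if $|p-f_\pm|\le\delta_\pm$ on $S_\pm$. The data are *exact* if $p(S_\pm)=[f_\pm-\delta_\pm,f_\pm+\delta_\pm]$. In that case, the points of $S_\pm$ with $|p-f_\pm|=\delta_\pm$ are the *extremal points* of $p$. With any data we associate the number $\xi_l$ and the function $U$ given by

$$l\Delta(\xi_l)=\log(\delta_-/\delta_+),\qquad U=lu_{\xi_l}+\log\delta_+ .$$

Thus $e^U=\delta_\pm$ on $S_\pm$. If $f_-<0<f_+$ and $\delta_\pm<|f_\pm|$, we also put

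$$X=\log\frac{2f_+}{\delta_+},\qquad Y=\log\frac{2|f_-|}{\delta_-},\qquad m=\log\frac{|f_-|}{f_+}=Y-X+l\Delta(\xi_l).\tag{4}$$

Let $g(X,Y,m)$ be the value at $0$ of the Green's function for the complement of the two intervals $[f_\pm-\delta_\pm,f_\pm+\delta_\pm]$. If $\lambda s$ has these data, then $g(s)\ge g(X,Y,m)$, with equality for exact data. For the exact data of an optimal preconditioner, the parameters in (1) are $\mu=-e^m$ and $w=e^{-l\Delta(\xi_l)}$; see [5, (70)].

The reflection $p(\lambda)\mapsto-p(-\lambda)$ replaces $S$ by $-S$, interchanges the roles of the intervals, and changes the signs of $\xi$, $\Delta$, and $m$. We will often use it to assume $\xi\ge0$.

Define

$$N(m)=\log(2+2\cosh m),\qquad \mathcal F(X,Y,m)=\frac{XY}{X+Y+N(m)}.$$

**Lemma 1.** *We always have $g(X,Y,m)\le\min\{X,Y\}$. If $\varepsilon l\le X,Y\le Kl$ and $|m|\le Kl$, then $g-\mathcal F$ and its first partial derivatives are $O(1/l)$.*

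**Proof:** Omitting one interval gives $g\le\operatorname{arcosh}(|f_\pm|/\delta_\pm)$, and the first claim follows.

Let $\bar a=f_+-\delta_+$, $\bar d=f_-+\delta_-$, and $r_\pm(t)=\sqrt{(t-f_\pm)^2-\delta_\pm^2}$. Set

$$J_1=\int_0^{\bar a}\frac{t-f_-}{r_+r_-}dt,\quad J_2=\int_{\bar d}^0\frac{f_+-t}{r_+r_-}dt,\quad J_3=\int_0^{\bar a}\frac{f_+-t}{r_+r_-}dt,\quad J_4=\int_{\bar d}^0\frac{t-f_-}{r_+r_-}dt.$$

On $(\bar d,\bar a)$, the derivative of the Green's function has the form $(t^*-t)/(r_+r_-)$ and has integral zero. Hence

$$t^*-t=\frac{(J_1+J_4)(f_+-t)-(J_2+J_3)(t-f_-)}{J_1+J_2+J_3+J_4},\qquad g=\frac{J_1J_2-J_3J_4}{J_1+J_2+J_3+J_4}.$$

On $[0,\bar a]$ we have $r_-=(t-f_-)(1+O(e^{-2\varepsilon l}))$. The function $(f_+-t)/r_+-1$ is $O(e^{-2\varepsilon l})$ on $[0,\bar a/2]$. On $[\bar a/2,\bar a]$ its absolute integral is $O(\delta_+)$, and there $1/(t-f_-)=O(1/f_+)$. Analogous estimates hold on $[\bar d,0]$. So, up to exponentially small errors,

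$$J_1=X,\qquad J_2=Y,\qquad J_3=\log(1+e^{-m}),\qquad J_4=\log(1+e^m).$$

The last two expressions have sum $N(m)$ and bounded product. Therefore $g-\mathcal F=O(1/l)$.

Finally, normalize $f_+=1$ and allow $X,Y,m$ to have imaginary parts of modulus at most $1/10$. Integrate along straight segments. On $[0,\bar a]$ we have $r_+^2=(\bar a-t)(\bar a-t+2\delta_+)$, and the numbers $t$, $-f_-$, $\bar a-t$, $\delta_+$ lie in a fixed acute sector. The situation on $[\bar d,0]$ is similar. No cancellation occurs, so the estimates persist. Cauchy's inequality now bounds the derivatives. ∎

## 3. Polynomials with small oscillation on two intervals

Let $p\in\Pi_l$ have the data $(f_\pm,\delta_\pm)$. Then

$$|p'|\,r\le(b-c)\,l\,e^{U+G}\quad\text{in }\mathbb C.\tag{5}$$

Indeed, on $S_\pm$ this follows from Bernstein's inequality for $p-f_\pm$. It extends to $\mathbb C$ because $\log(|p'|r)-U-G$ is subharmonic off $S$ and bounded above at infinity.

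Consider a sequence of such polynomials with $\xi_l\to\xi\in(d,a)$. Define $\varphi_l$ on the gap by

$$p'(t)=\frac l2\,\varphi_l(t)\,\frac{\Lambda(t,\xi_l)}{r(t)}\,e^{U(t)}.\tag{6}$$

The function $\log(\Lambda e^U/r)$ is harmonic in $\mathbb C\setminus S$, symmetric about the real axis, and equal to $(l-1)\log|z|+O(1)$ at infinity. So $\varphi_l$ extends to a multivalued analytic function on $\Omega$ with single-valued modulus. Its finite zeros are those of $p'$, and it vanishes at $\infty$ exactly if $\deg p<l$.

By (5), the $\varphi_l$ are uniformly bounded. After passing to a subsequence, they converge locally uniformly on the universal cover of $\Omega$ to a *limit function* $\varphi$. This use of normal families follows the pattern of [3]. We write $\xi^+=\max\{\xi,0\}$, $\xi^-=\min\{\xi,0\}$, and

$$I_+(\xi)=l\int_0^a\frac{\Lambda(t,\xi)}{r(t)}e^{l\alpha(t,\xi)}dt,\qquad I_-(\xi)=l\int_d^0\frac{\Lambda(t,\xi)}{r(t)}e^{l\beta(t,\xi)}dt.$$

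**Lemma 2.** *Along such a subsequence, the following hold.*

*a) $|\varphi|\le1$. If $\varphi(\xi)=0$, then $|\varphi|e^{G(\cdot,\xi)}\le1$. In either inequality, equality at one point implies equality throughout $\Omega$.*

*b) If $\varphi$ has no zeros on $\Gamma_\pm$, then $l(p-f_\pm)/p'\to\sqrt R/(z-\xi)$ uniformly on $\Gamma_\pm$.*

*c) We have*

$$\frac{2(p(a)-p(0))}{\delta_+}=(\varphi(\xi^+)+o(1))I_+(\xi_l),\qquad \frac{2(p(0)-p(d))}{\delta_-}=(\varphi(\xi^-)+o(1))I_-(\xi_l).$$

**Proof:** We work near $S_+$; the other interval is treated in the same way. Integrating (5) along the increasing paths of Section 2 gives $|p-f_+|\le Kle^U$ on bounded subsets of $H_+(\xi_l)$.

Let $z$ range over a compact subset of $H_+(\xi)\setminus S_+$. There $\nabla u_\xi\ne0$, so $U$ decreases at a rate of at least $\varepsilon l$ along a segment of fixed length issuing from $z$. We apply the preceding bound at the far end and integrate (5) along the segment. This gives

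$$|p(z)-f_+|\le Ke^{U(z)}.\tag{7}$$

Locally, choose an analytic $\Phi$ with $|\Phi|=e^U$, so that $\Phi'/\Phi=l(z-\xi_l)/\sqrt R$. By (7), the functions $\psi_l=(p-f_+)/\Phi$ and their derivatives are locally bounded. Hence

$$p'/\Phi'=\psi_l+O(1/l),\qquad |p'/\Phi'|=\tfrac12|\varphi_l|e^{G(\cdot,\xi_l)}.\tag{8}$$

This proves b).

Next, consider

$$V_l=\Bigl|p-f_++\sqrt{(p-f_+)^2-\delta_+^2}\Bigr|\,e^{-U},$$

with the root that gives the larger modulus. This function is continuous, is subharmonic between $S_+$ and $\Gamma_+$, and equals $1$ on $S_+$. By (7), it is bounded on $\Gamma_+$. So $V_l\le1+K\varpi$, where $\varpi$ is the harmonic measure of $\Gamma_+$ in this region. Also $2|\psi_l|\le V_l+\delta_+e^{-U}$, and the last term tends to zero at each point of the region.

By (8), we obtain $|\varphi|\le1+K\varpi$. Thus $\limsup|\varphi|\le1$ at $S$, and the maximum principle gives $|\varphi|\le1$. If $\varphi(\xi)=0$, apply it to the subharmonic function $\log|\varphi|+G(\cdot,\xi)$. This proves a).

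For c), integrate (6). The normalized integrands of $I_\pm(\xi_l)$ concentrate at $\xi^\pm$, the unique maximum points of the limiting exponents. ∎

We record three consequences of Laplace's method. If $\xi_l\to\xi\in(0,a)$, then

$$I_+(\xi_l)\sim\Lambda(\xi,\xi)\sqrt{\frac{2\pi l}{r(\xi)}}\;e^{l\alpha(\xi_l,\xi_l)},\qquad I_-(\xi_l)\sim e^{G(0,\xi)+l\beta(0,\xi_l)}.\tag{9}$$

If $\sqrt l\,\xi_l\to\tau\in\mathbb R$, then

$$I_+(\xi_l)\sim\sqrt l\,e^{k(\tau)+l\alpha(0,\xi_l)},\qquad I_-(\xi_l)\sim\sqrt l\,e^{k(-\tau)+l\beta(0,\xi_l)},\tag{10}$$

where

$$e^{k(\tau)}=\frac{\Lambda(0,0)}{r(0)}\int_0^\infty e^{(\tau t-t^2/2)/r(0)}dt.$$

Finally, if $0\le\xi_l\to0$, then

$$I_+(\xi_l)\le K\sqrt l\,e^{l\alpha(\xi_l,\xi_l)},\qquad I_-(\xi_l)\le\frac{K\sqrt l}{1+\sqrt l\,\xi_l}\,e^{l\beta(0,\xi_l)}.\tag{11}$$

Here we use $\alpha(\xi,\xi)-\alpha(t,\xi)\ge\varepsilon(t-\xi)^2$ and, for $t\le0\le\xi$, the bound $\beta(0,\xi)-\beta(t,\xi)\ge\varepsilon(\xi|t|+t^2)$.

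## 4. Two families of interpolation problems

We now construct polynomials which attain the bounds of Lemma 2.

**Definition 2.** For $j\in\{0,1\}$ and $\xi\in(d,a)$, let $M=l\sigma_\xi+j\,\omega(\xi,\cdot)$. The point $\xi$ is *$j$-admissible* if $M(S_+)$ is an integer. Its *nodes* are the $l+j$ points $t\in S$ with $M([t,b])\in\frac12+\mathbb Z$.

The mass $\sigma_\xi(S_+)$ is a nonconstant affine function of $\xi$. Hence every point of a compact subinterval of the gap lies within $O(1/l)$ of a $j$-admissible point. Put

$$\mathcal F_l(\xi)=\mathcal F\Bigl(\log I_+(\xi),\ \log I_-(\xi),\ \log\frac{I_-(\xi)}{I_+(\xi)}+l\Delta(\xi)\Bigr).$$

**Proposition 1.** *Let $\xi_l$ be $j$-admissible and $\xi_l\to\xi\in(d,a)$. In both cases below, $s=p/\lambda$ is an indefinite polynomial preconditioner for large $l$.*

*a) Let $j=0$, $\xi>0$, and $\alpha(0,\xi)>0$. Fix $\mu=-e^m$. Let $p\in\Pi_l$ equal $0$ at $0$, $1$ at the nodes in $S_+$, and $\mu$ at the nodes in $S_-$. Then*

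$$g(s)\ge\mathcal F\bigl(l\alpha(0,\xi_l)-m,\ l\beta(0,\xi_l),\ m\bigr)+o(1).$$

*b) Let $j=1$. Let $h\in\Pi_l$ equal $1$ at the nodes in $S_+$ and $0$ at the nodes in $S_-$, and put $p=h-h(0)$. Then $g(s)\ge\mathcal F_l(\xi_l)+o(1)$.*

**Proof:** We first estimate the node polynomial, by a version of the classical device of adding the two boundary values of an exterior function (cf. [11]). By admissibility,

$$\Psi(z)=\exp\int_b^z\Bigl(l\,\frac{t-\xi_l}{\sqrt{R(t)}}+j\eta_{\xi_l}(t)\Bigr)dt$$

is single-valued in $\Omega$. It has no zeros, and it has poles of orders $l$ and $j$ at $\infty$ and $\xi_l$. Its two boundary values on $S_\pm$ are conjugate and have modulus $\epsilon_\pm$, where $\epsilon_+=1$ and $\epsilon_-=e^{l\Delta(\xi_l)}$. So $\Psi+\epsilon_\pm^2/\Psi$ is analytic across $S_\pm$. Up to sign, it equals $2\epsilon_\pm\cos(\pi M([t,b]))$ there.

On $\Gamma_\pm$ we have $|\epsilon_\pm/\Psi|\le e^{-\varepsilon l}$. Let

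$$\mathcal E(z)=\sum_\pm\frac1{2\pi i}\oint_{\Gamma_\pm}\frac{\log(1+\epsilon_\pm^2\Psi(t)^{-2})}{t-z}\,dt.$$

Define

$$W=(z-\xi_l)^je^{-\mathcal E}\cdot\begin{cases}\Psi+\epsilon_\pm^2/\Psi&\text{inside }\Gamma_\pm,\\ \Psi&\text{outside both curves.}\end{cases}$$

By the jump formula for Cauchy integrals, $W$ is entire. It is thus a polynomial of degree $l+j$, and its zeros are the nodes. Away from the curves, $\mathcal E$ is exponentially small. Consequently,

$$|W(t)|\le(2+o(1))\,\epsilon_\pm|t-\xi_l|^j\quad\text{on }S_\pm,\tag{12}$$

while near $0$ and near $\xi$,

$$|W|\sim\Lambda(\cdot,\xi_l)^je^{lu_{\xi_l}},\qquad W'/W=l(z-\xi_l)/\sqrt R+O(1).\tag{13}$$

Let $\chi$ be the indicator function of $H_+(\xi_l)$, and let $h\in\Pi_{l+j-1}$ interpolate $\chi$ at the nodes. The residue theorem gives

$$h(z)-\chi(z)=\frac{W(z)}{2\pi}\int_{-\infty}^\infty\frac{dy}{W(\xi_l+iy)(\xi_l+iy-z)}.$$

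Substitute $y=t/\sqrt l$. By (13), $W(\xi_l)/W(\xi_l+iy)\to e^{-t^2/(2r(\xi))}$. Since all zeros of $W$ lie in $S$, this quotient has modulus at most $(1+y^2/(b-c)^2)^{-l/2}$. Dominated convergence yields

$$|h(z)-\chi(z)|\le(1+o(1))\,\Theta\,\frac{|W(z)|}{|z-\xi_l|},\qquad \Theta=\frac1{|W(\xi_l)|}\sqrt{\frac{r(\xi)}{2\pi l}},\tag{14}$$

uniformly for $z\in[c,b]$ bounded away from $\xi$.

In case a),

$$p=\mu+(1-\mu)h-\bigl(\mu+(1-\mu)h(0)\bigr)W/W(0).$$

Since $u_\xi(0)<u_\xi(\xi)$, we have $\Theta|W(0)|\to0$. By (12)–(14), $p$ has the data $f_+=1$, $f_-=\mu$, and $\delta_\pm=(2+o(1))|\mu|\epsilon_\pm e^{-l\alpha(0,\xi_l)}$. Lemma 1 gives the claim.

In case b), $p$ has data with $f_+-f_-=1$ and $\delta_\pm=(2+o(1))\Theta\epsilon_\pm\to0$. We use the same factor $2+o(1)$ for both signs, so that the associated number is $\xi_l$. Let $\varphi$ be any limit function. By (6), (13), and Laplace's method,

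$$1+o(1)=\int_d^ap'(t)\,dt=\varphi(\xi)+o(1).$$

Lemma 2 a) gives $\varphi\equiv1$. Now Lemma 2 c) yields $e^X\sim I_+(\xi_l)$ and $e^Y\sim I_-(\xi_l)$, and Lemma 1 completes the proof. ∎

## 5. The limiting optimization problem

Write $\alpha_+(\xi)=\alpha(\xi^+,\xi)$ and $\beta_-(\xi)=\beta(\xi^-,\xi)$. The preceding sections lead us to maximize

$$F(\xi,x,y)=\frac{xy}{x+y+|y-x+\Delta(\xi)|}$$

over the compact set

$$\mathcal K=\{(\xi,x,y):\ d\le\xi\le a,\ 0\le x\le\alpha_+(\xi),\ 0\le y\le\beta_-(\xi)\}.$$

We set $F=0$ when $xy=0$. Two choices of $(x,y)$ will matter:

$$F_0(\xi)=F\bigl(\xi,\alpha(0,\xi),\beta(0,\xi)\bigr)=\frac{\alpha(0,\xi)\beta(0,\xi)}{\alpha(0,\xi)+\beta(0,\xi)},$$

defined where both factors are positive, and

$$F_1(\xi)=F\bigl(\xi,\alpha_+(\xi),\beta_-(\xi)\bigr)=\frac{\alpha_+(\xi)\beta_-(\xi)}{\alpha(\xi,\xi)+\beta(\xi,\xi)}.$$

For $x,y>0$, the Cauchy–Schwarz inequality gives

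$$\frac{xy}{x+y}\le\frac{v_+^2x+v_-^2y}{(v_++v_-)^2},\quad\text{with equality if and only if } v_+x=v_-y.\tag{15}$$

By (2), $F_0$ therefore has a unique maximum point $\xi_0\in(d,a)$, given by the linear equation $v_+\alpha(0,\xi_0)=v_-\beta(0,\xi_0)$. We define

$$\rho_0=F_0(\xi_0)=\frac{G_0}{1+2\sqrt{\omega_0(1-\omega_0)}},\qquad \rho_1=\max_{[d,a]}F_1,\qquad \rho=\max\{\rho_0,\rho_1\}.\tag{16}$$

**Proposition 2.**

*a) The maximum of $F$ on $\mathcal K$ is $\rho$. Every maximizer has $d<\xi<a$ and is of one of two types:*

- *Type 0: $\xi=\xi_0$, $\ \xi\Delta(\xi)>0$, and $(x,y)=(\alpha(0,\xi),\beta(0,\xi))$.*
- *Type 1: $(x,y)=(\alpha_+(\xi),\beta_-(\xi))$, and either $\xi\Delta(\xi)<0$ or $\xi=\xi_0=0$.*

*b) $G_0/2\le\rho<G_0$, and $\rho=G_0/2$ if and only if $S=-S$.*

*c) At points of $\mathcal K$ near $(0,\alpha(0,0),\beta(0,0))$ with $\xi\ge0$,*

$$\rho-F(\xi,x,y)\ge\varepsilon\max\{\beta(0,\xi)-y,\ \alpha(0,\xi)-x\}.$$

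**Proof:** If $\xi>0>\Delta(\xi)$, then (2) gives

$$F_1(\xi)=\frac{2\alpha(\xi,\xi)\cdot\frac12G_0+|\Delta(\xi)|\cdot\omega_0\alpha(\xi,\xi)}{2\alpha(\xi,\xi)+|\Delta(\xi)|}.\tag{17}$$

This is a weighted mean of $G_0/2$ and $\omega_0\alpha(\xi,\xi)$. Likewise, if $\xi<0<\Delta(\xi)$, then $F_1(\xi)$ is a weighted mean of $G_0/2$ and $(1-\omega_0)\beta(\xi,\xi)$.

We first show that $\rho>G_0/2$ unless $S=-S$. If $\omega_0\ne1/2$, then $\rho_0>G_0/2$. If $\omega_0=1/2$ and $\xi^*>0$, then $\alpha(\xi^*,\xi^*)=G(\xi^*)>G_0$, so (17) gives $F_1>G_0/2$ slightly to the right of $\xi^*$. The case $\xi^*<0$ is symmetric.

Suppose now that $\omega_0=1/2$ and $\xi^*=0$. Let $\iota$ be the Möbius involution that interchanges $a$ with $d$ and $b$ with $c$. It preserves the gap and satisfies $\omega\circ\iota=1-\omega$. So it fixes $0$, and $\iota(t)=-t/(1+\gamma t)$ with $1+\gamma t>0$ on the gap. Then

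$$0=2\xi^*=\int_d^a(t+\iota(t))\,\omega'(t)\,dt=\gamma\int_d^a\frac{t^2\omega'(t)}{1+\gamma t}\,dt.$$

Hence $\gamma=0$ and $S=-S$.

Next take a point of $\mathcal K$ with $\xi\ge0$ and $x,y>0$. Put

$$n=y-x+\Delta(\xi)=(y-\beta(0,\xi))-(x-\alpha(0,\xi)).$$

Each of the following moves increases $F$ strictly:

- If $n>0$, then $F=xy/(2y+\Delta)$, and we raise $x$.
- If $n<0$, then $F=xy/(2x-\Delta)$, and we raise $y$.
- If $n=0$, we raise $x$ and $y$ equally.

These moves lead, within $\mathcal K$, to the point $(\xi,\max\{x,\alpha(0,\xi)\},\beta(0,\xi))$. Near the point named in c), the three rates of increase are bounded below. This proves c).

It also shows that a maximizer with $\xi\ge0$ has $y=\beta(0,\xi)$ and $\alpha(0,\xi)\le x\le\alpha_+(\xi)$. Moreover $\xi<a$, since $\alpha_+(a)=0$. If $\xi=0$, then $F=F_0(0)$, which forces $\xi_0=0$. Let $\xi>0$. The function $xy/(2x-\Delta)$ decreases strictly in $x$ if $\Delta>0$ and increases strictly if $\Delta<0$. This gives types 0 and 1. If $\Delta=0$, its value is $G_0/2$; this would force $S=-S$ and $\xi=\xi^*=0$, a contradiction. Thus a) holds.

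Finally, $\alpha(\xi,\xi)$ is strictly decreasing, $\beta(\xi,\xi)$ is strictly increasing, and $\omega_0\alpha(0,0)+(1-\omega_0)\beta(0,0)=G_0$. So the weighted means above are less than $G_0$. If $S=-S$, they are less than $G_0/2$. Together with a), this proves b). ∎

In the rest of this section we assume $\rho_1\ge\rho_0$ and expand $\mathcal F_l$ near the set $\Xi$ of maximum points of $F_1$. These points correspond to the maximizers of type 1. The set $\Xi$ is finite, because $F_1$ vanishes at $d$ and $a$ and is real analytic on each of $(d,0]$ and $[0,a)$.

Let $\xi\in\Xi$ with $\xi>0$. At the corresponding maximizer, the partial derivatives of $F$ are

$$F_x=\frac{|\Delta(\xi)|\,\beta(0,\xi)}{(\alpha(\xi,\xi)+\beta(\xi,\xi))^2}>0,\qquad F_y=\frac{\alpha(\xi,\xi)}{\alpha(\xi,\xi)+\beta(\xi,\xi)}>0.$$

Define

$$\theta(\xi)=\tfrac12F_x,\qquad E(\xi)=F_x\log\Bigl(\Lambda(\xi,\xi)\sqrt{2\pi/r(\xi)}\Bigr)+F_y\,G(0,\xi).$$

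For $\xi<0$, define these numbers by reflection. If $\xi_l\to\xi$, then (9) and Taylor's formula give

$$\mathcal F_l(\xi_l)=lF_1(\xi_l)+\bigl(\theta(\xi)+O(|\xi_l-\xi|)\bigr)\log l+E(\xi)+o(1).$$

By analyticity, $F_1(\xi_l)\le\rho-\varepsilon|\xi_l-\xi|^n$ for some integer $n\ge2$. Hence

$$\mathcal F_l(\xi_l)\le\rho l+\theta(\xi)\log l+E(\xi)+o(1),\tag{18}$$

with equality if $\xi_l-\xi=O(1/l)$.

If $0\in\Xi$, then $\xi_0=0$. For $\sqrt l\,\xi_l\to\tau$, (10) and Taylor's formula give

$$\mathcal F_l(\xi_l)=\rho l+\theta(0)\log l+E_0(\tau)+o(1),\tag{19}$$

where $\theta(0)=\frac12(v_++v_-)^{-2}$ and

$$E_0(\tau)=\tfrac12F_0''(0)\tau^2+\frac{v_+^2k(\tau)+v_-^2k(-\tau)-v_+v_-N\bigl(k(-\tau)-k(\tau)\bigr)}{(v_++v_-)^2}.$$

Let $\theta^*=\max_{\xi\in\Xi}\theta(\xi)>0$. Let $E^*$ be the supremum of the constants $E(\xi)$ and $E_0(\tau)$, $\tau\in\mathbb R$, that belong to points of $\Xi$ at which $\theta^*$ is attained. We will see that $E^*$ is finite.

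## 6. Optimal indefinite polynomial preconditioners

We are ready for the main result.

**Theorem.** *Fix $c<d<0<a<b$, and let $\rho_0,\rho_1,\rho$ be given by (16). For each $l$, let $s_l\in\Pi_{l-1}$ be any optimal indefinite polynomial preconditioner, with parameters $\mu_l$ and $w_l$.*

*a) There are $C>0$ and $\theta\ge0$, depending only on $S$, such that*

$$\kappa_l\sim C\,l^{-\theta}e^{-\rho l}.$$

*b) Suppose that $\rho_1<\rho_0$. Then $v:=\min\{v_+,v_-\}/(v_++v_-)<1/2$, and*

$$\theta=0,\qquad C=(2-2v)^{2v(1-v)}(1-2v)^{-v(1-2v)},\qquad w_l^{1/l}\to e^{-\Delta(\xi_0)},$$

$$\mu_l\to\mu_\infty:=\begin{cases}-(1-2v)&\text{if }\omega_0<1/2,\\ -(1-2v)^{-1}&\text{if }\omega_0>1/2.\end{cases}$$

*For all sufficiently large $l$, the polynomial $\lambda s_l$ has exactly $l+2$ extremal points, among them $a,b,c,d$. Up to scaling, it is determined by $\mu_l$ and the number of its extremal points in $S_-$.*

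*c) Suppose that $\rho_1\ge\rho_0$. Then $\theta=\theta^*$ and $C=e^{-E^*}$. Every limit point of $(l^{-1}\log|\mu_l|,\ l^{-1}\log w_l)$ has the form*

$$\bigl(\beta_-(\xi)-\alpha_+(\xi)+\Delta(\xi),\ -\Delta(\xi)\bigr),\qquad \xi\in\Xi.$$

*For all sufficiently large $l$, the polynomial $\lambda s_l$ has exactly $l+3$ extremal points. Up to scaling, it is determined by the number of those in $S_-$, and so it is one of at most $l$ polynomials.*

*d) The following interpolation preconditioners $\tilde s_l$ satisfy $\kappa(\tilde s_l)/\kappa_l\to1$. In case b), reflect if necessary so that $\omega_0<1/2$, and use Proposition 1 a) with $\mu=\mu_\infty$ and a $0$-admissible point nearest to $\xi_0$. In case c), fix a compact subinterval of the gap with $\Xi$ in its interior, and use Proposition 1 b) with a $1$-admissible point of that interval at which $\mathcal F_l$ is largest.*

**Proof:** Write $g_l=-\log\kappa_l$.

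*Step 1: lower bounds for $g_l$.* Suppose that $F$ has a maximizer of type 0, as it must in case b). By reflection, let $\xi_0>0$. Then $\Delta(\xi_0)>0$, which means $v_+<v_-$. The function

$$Q(m)=v^2m+v(1-v)N(m)$$

is strictly convex and at least $v(1-2v)|m|$. Since $N'(m)=\tanh(m/2)$, its minimum is attained at $e^m=1-2v$. The minimal value is $\log C_0$, where $C_0$ denotes the constant displayed in b).

Choose $0$-admissible points $\xi_l=\xi_0+O(1/l)$. Proposition 1 a) and Taylor's formula yield

$$g_l\ge g(\tilde s_l)\ge lF_0(\xi_l)-\log C_0+o(1)=\rho l-\log C_0+o(1).\tag{20}$$

In case c), Proposition 1 b), (18), and (19) yield

$$\liminf\,(g_l-\rho l-\theta^*\log l)\ge\liminf\,(g(\tilde s_l)-\rho l-\theta^*\log l)\ge E^*.\tag{21}$$

*Step 2: localization.* From now on, $p=\lambda s_l$, and $X,Y,m,\xi_l$ belong to its exact data. By Lemma 1 and Step 1, $X,Y\ge\varepsilon l$. Integration of (5) gives

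$$X\le l\max_{[0,a]}\alpha(\cdot,\xi_l)+O(\log l),\qquad Y\le l\max_{[d,0]}\beta(\cdot,\xi_l)+O(\log l).$$

One of these maxima vanishes if $\xi_l\notin(d,a)$. So $\xi_l\in(d,a)$ for large $l$, and $X,Y,m=O(l)$. Since $N(m)-|m|$ is bounded, Lemma 1 shows that

$$g_l=\mathcal F(X,Y,m)+o(1)=lF(\xi_l,X/l,Y/l)+O(1).\tag{22}$$

Every limit point $(\xi,x,y)$ of $(\xi_l,X/l,Y/l)$ thus lies in $\mathcal K$, and by Step 1 it maximizes $F$.

It suffices to prove the assertions along some subsequence of an arbitrary subsequence. We may therefore assume convergence to such a maximizer, and $\varphi_l\to\varphi$. By reflection, we may also assume $\xi_l\ge0$.

*Step 3: type 0.* Here $\xi=\xi_0>0$ and $x<\alpha_+(\xi)$. Lemma 2 c) and (9) force $\varphi(\xi)=0$, and they give

$$e^Y=(B+o(1))\,e^{l\beta(0,\xi_l)},\qquad B=\varphi(0)e^{G(0,\xi)}.$$

By Lemma 2 a), $0\le B\le1$. In view of (2) and (4), the last relation reads

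$$v_+^2(X+m)+v_-^2Y=lG_0+\log(B+o(1)).$$

Since $m=o(l)$, we have $\mathcal F=XY/(X+Y)-(v(1-v)+o(1))N(m)$. Now (15) and (22) give

$$g_l\le\rho l+\frac{\log(B+o(1))}{(v_++v_-)^2}-Q(m)+o(1+|m|).\tag{23}$$

In particular, $g_l\le\rho l+O(1)$. By (21), type 0 therefore cannot occur in case c).

In case b) it is the only type. Comparing (23) with (20), we find that $B=1$, $e^m\to1-2v$, and $g_l=\rho l-\log C_0+o(1)$. Moreover, $|\varphi|=e^{-G(\cdot,\xi)}$ by Lemma 2 a).

*Step 4: type 1 with $\xi>0$.* Here $m/l$ has a negative limit, so $\mathcal F=XY/(2X-l\Delta(\xi_l))+o(1)$. The differences $X-\log I_+(\xi_l)$ and $Y-\log I_-(\xi_l)$ are $o(l)$. By the mean value theorem,

$$g_l=\mathcal F_l(\xi_l)+(F_x+o(1))(X-\log I_+)+(F_y+o(1))(Y-\log I_-)+o(1).$$

By Lemma 2, both differences are at most $o(1)$. Hence

$$g_l\le\mathcal F_l(\xi_l)+o(1),\quad\text{and } g_l-\mathcal F_l(\xi_l)\to0\text{ only if }\varphi\equiv1.\tag{24}$$

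*Step 5: type 1 with $\xi=0$.* We show that $\tau_l=\sqrt l\,\xi_l$ is bounded and that (24) holds again. Put

$$x_l=\frac{X-\frac12\log l-K_0}{l},\qquad y_l=\frac{Y-\frac12\log l-K_0}{l},\qquad D_l=l\bigl(\beta(0,\xi_l)-y_l\bigr).$$

For a large constant $K_0$, Lemma 2 and (11) show that $(\xi_l,x_l,y_l)\in\mathcal K$ and

$$e^{-D_l}\le K\,\frac{\varphi(0)+o(1)}{1+\tau_l}.\tag{25}$$

Let $e_l=\rho-F(\xi_l,x_l,y_l)\ge0$. By Proposition 2 c), we have $le_l\ge\varepsilon D_l$, and $(\xi_l,x_l,y_l)$ lies within $K(\xi_l+e_l)$ of the maximizer.

The quantity $n=|y-x+\Delta|$ is constant in the direction $(0,1,1)$. The derivative of $F$ in this direction is

$$\frac{x^2+y^2+n(x+y)}{(x+y+n)^2}.$$

This is a Lipschitz function near the maximizer, where its value is $2\theta(0)$. So (22) gives

$$g_l\le\rho l-le_l+\theta(0)\log l+K(\xi_l+e_l)\log l+O(1).$$

Together with (21) and (25), this implies

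$$\log(1+\tau_l)\le D_l+O(1)\le K\xi_l\log l+O(1).$$

Since $\xi_l\to0$, we get $1+\tau_l=l^{o(1)}$, then $\xi_l\log l\to0$, and then $D_l=O(1)$. By (25), $\tau_l$ is bounded and $\varphi(0)>0$. We may assume $\tau_l\to\tau$. Lemma 2 c), (10), and Taylor's formula now give

$$g_l=\mathcal F_l(\xi_l)+2\theta(0)\log\varphi(0)+o(1),$$

and (24) follows.

In case c), we combine (24) with (18) or (19) and compare with (21). It follows that $E^*$ is finite, that $g_l=\rho l+\theta^*\log l+E^*+o(1)$, and that $\varphi\equiv1$. Recall that $\mu_l=-e^m$ and $w_l=e^{-l\Delta(\xi_l)}$. We have now proved a), d), and all limit relations in b) and c).

*Step 6: the extremal points.* The tuple $(p,f_\pm,\delta_\pm)$ locally maximizes the smooth function $g(X,Y,m)$ under the linear constraints

$$p\in\Pi_l,\qquad p(0)=0,\qquad -\delta_\pm\le p-f_\pm\le\delta_\pm\ \text{ on }S_\pm.$$

The inequalities become strict when $\delta_\pm$ are enlarged. So the Karush–Kuhn–Tucker theorem for compact index sets applies (see [8]): the gradient of the objective is a nonnegative combination of the gradients of finitely many active constraints.

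We obtain a real measure $\nu$ on the extremal points which annihilates all polynomials in $\Pi_l$ that vanish at $0$, and which satisfies

$$\int_{S_+}(p-f_+)\,d\nu=g_X,\qquad \int_{S_-}(p-f_-)\,d\nu=g_Y,\qquad \nu(S_\pm)=-\frac{\partial g}{\partial f_\pm}.\tag{26}$$

Here $g_X,g_Y,g_m$ are partial derivatives. Put

$$\nu_0=-\nu(S)=\frac{g_X-g_m}{f_+}+\frac{g_Y+g_m}{f_-}.$$

With the mass $\nu_0$ added at $0$, the measure annihilates $\Pi_l$. Its Cauchy transform is therefore $O(z^{-l-2})$. Every extremal point is a zero of $p'R$, and hence

$$\frac{\nu_0}z+\int\frac{d\nu(t)}{z-t}=\frac{l\,q_l(z)}{z\,p'(z)R(z)},\qquad q_l\in\Pi_2,\qquad q_l(0)=\frac{\nu_0\,p'(0)R(0)}l.\tag{27}$$

We claim that $q_l$ converges to a polynomial without zeros on $S$. Let $n=|y-x+\Delta(\xi)|$. By Lemma 1, $g_m$ is bounded and

$$g_X\to\gamma_+=\frac{y(y+n)}{(x+y+n)^2},\qquad g_Y\to\gamma_-=\frac{x(x+n)}{(x+y+n)^2}.$$

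Multiply (27) by $p-f_\pm$ and integrate over $\Gamma_\pm$. By (26), this gives two linear equations for $q_l$. By Lemma 2 b), their coefficients and right-hand sides converge to those of

$$\frac1{2\pi i}\oint_{\Gamma_\pm}\frac{q(z)\,dz}{z(z-\xi)\sqrt{R(z)}}=\gamma_\pm.\tag{28}$$

The equations (28), together with the value of either $q(0)$ or $q(\xi)$, form a nonsingular system on $\Pi_2$. Indeed, for a solution of the homogeneous system, the integrand has at most one simple pole off $S$ and is $O(z^{-2})$ at infinity. The residue theorem shows that the pole is absent. The integrand is then a multiple of $1/\sqrt R$, whose integral over $\Gamma_+$ is nonzero. So $q=0$.

It remains to find a third equation in each case.

(i) *Type 0.* By Hurwitz's theorem, $p'$ has a zero $\zeta_l\to\xi$. The left-hand side of (27) is regular there, so $q_l(\zeta_l)=0$.

(ii) *Type 1 with $\xi=0$.* By (6), (10), and Lemma 2 c), $p'(0)=O(\sqrt l\,|f_\pm|)$ for both signs. So $q_l(0)\to0$.

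In these two cases $n=0$ and $v_+x=v_-y$, so that $\gamma_+=(\gamma_++\gamma_-)\omega_0$. By (3), the limiting system is solved by

$$q=(\gamma_++\gamma_-)(z-\xi)\,\ell_0(z).$$

(iii) *Type 1 with $\xi>0$.* Here $f_-/f_+\to0$. Also $p'(0)\sim l\xi|f_-|/r(0)$, by (6), (9), and Lemma 2 c). Furthermore,

$$g_m\to\frac{xy}{(x+y+n)^2}=\gamma_+-F_x=F_y-\gamma_-.$$

Hence $q_l(0)\to-F_y\,\xi\,r(0)$. Using $\alpha_+'=-T(1-\omega(\xi))$, $\beta_-'=T\omega_0$, and $\Delta'=-T$, we find

$$0=F_1'(\xi)=T\bigl(\omega(\xi)F_x+\omega_0F_y-\gamma_+\bigr).$$

By (3), the limiting system is thus solved by

$$q=F_y\,(z-\xi)\,\ell_0(z)+F_x\,z\,\ell_\xi(z).$$

In all three cases, $q$ is positive on $S_+$ and negative on $S_-$. This proves the claim.

For large $l$, the polynomial $q_l$ therefore has no zeros in a fixed small complex neighborhood of $S$. By (27), every zero of $p'R$ in this neighborhood is simple and belongs to the support of $\nu$. So it is an extremal point.

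Since $\varphi(\infty)\ne0$, we have $\deg p=l$, and $p'R$ has $l+3$ zeros. By Hurwitz's theorem, the number of them outside the neighborhood equals the number of zeros of $\varphi$. That number is one in case b) and zero in case c). This gives the stated numbers of extremal points. Within each interval, $p$ is strictly monotone between consecutive extremal points, so its maxima and minima alternate.

*Step 7: uniqueness.* Let $p_1,p_2\in\Pi_l$ both have $n_\pm$ alternating extremal points in $S_\pm$, and suppose that they have the same centers $f_\pm$. On each interval, $p_1-p_2$ alternates weakly in sign at the extremal points of the polynomial with the larger $\delta_\pm$. So it either vanishes identically or has at least $n_++n_--2$ zeros in $S$, counted with multiplicity.

In case b), two candidates with the same $\mu$ and $n_-$ can be scaled to have the same centers. Their difference has $l$ zeros in $S$ and one at $0$, so it vanishes.

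In case c), the centers of two candidates with the same $n_-$ can be matched by scaling and adding a constant. The difference then has $l+1$ zeros and vanishes. The added constant is zero, because both candidates vanish at $0$. Since $2\le n_-\le l+1$, there are at most $l$ candidates. ∎

**Remark 1.** Polynomials with $l+3$ alternation points on two intervals are known in signal processing as *extraripple filters* [9]. For equal weights they also appear in [4]. For large $l$, the optimal preconditioner is of this kind exactly when $\rho_1\ge\rho_0$.

**Remark 2.** Let $\gamma_l$ be the minimum in (1) for $\mu=w=1$. Then $\gamma_l^{1/l}\to e^{-G_0}$ [5, (12)], and the corresponding definite preconditioner has a convergence factor of at most $\gamma_l$. By Proposition 2 b), it is better than every indefinite preconditioner of the same degree once $l$ is large.

## 7. Examples

Both cases of the theorem occur on open sets of endpoints. If $\omega_0=1/2$ and $S\ne-S$, then $\rho_1>\rho_0$ by Proposition 2 b). So case c) holds for such $S$ and for all nearby sets.

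On the other hand, case b) holds whenever

$$\omega_0<\tfrac12,\qquad \omega_0G(\xi^*)<\rho_0,\qquad (1-\omega_0)\beta(0,0)<\rho_0.\tag{29}$$

To see this, note that $v_-(v_++v_-)\ge1$. The last inequality in (29) then gives $\beta(0,0)<\beta(0,\xi_0)$, so $\xi_0>0$. A maximizer of type 1 would thus have $\xi<0$ or $\xi>\xi^*$. There, (17) and its reflected form give $F_1<\rho_0$.

Condition (29) is satisfied if a given pair of intervals is translated so that $d$ is close enough to $0$. Indeed, as $d\to0$ we have $\beta(0,0)=o(\omega_0)$ and $\rho_0/\omega_0\to T(\xi^*-d)>G(\xi^*)$.

For $S=[-b,-a]\cup[a,b]$, we have $\Xi=\{0\}$, $\rho=G_0/2$, and $\theta=1/4$. Therefore

$$\kappa_l\sim C\,l^{-1/4}\Bigl(\frac{b-a}{b+a}\Bigr)^{l/4}.$$

Finally, consider $S=[-0.59,-0.1]\cup[0.01,0.99]$, the example of [5]. Approximate evaluation of the integrals gives

$$G_0\approx0.0418,\qquad \omega_0\approx0.809,\qquad G(\xi^*)\approx0.073,\qquad \alpha(0,0)\approx0.0053.$$

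These values satisfy the reflected form of (29), and they lead to

$$\rho\approx0.0234\approx0.56\,G_0,\qquad C\approx1.285,\qquad \mu_\infty\approx-2.89.$$

The degrees $l\le10$ tabulated in [5] have $\rho l<1/4$ and lie outside the asymptotic range.

## 8. Conclusions

For every fixed pair of intervals on opposite sides of the origin, we have determined the optimal convergence factor of indefinite polynomial preconditioning up to a factor $1+o(1)$ as $l\to\infty$. Interpolation at explicit nodes attains it to the same accuracy. For sufficiently large $l$, at least one of Freund's two continuous parameters can be replaced by an integer, and both can if $\rho_1\ge\rho_0$. The limiting rate $\rho$ per matrix-vector product is at least half of the rate $G_0$ attained by definite preconditioning, and it is always less than $G_0$.

Our compactness arguments give no explicit degree from which the statements about extremal points hold. For small degrees, the search over the family (1) remains the available method.
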